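# Discounting Is Minimax Optimal for Steady-State Estimation at Every Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting a Markov chain at geometric times trades variance for bias. Che and Dong bounded both effects under geometric Wasserstein ergodicity and found a gain of only a constant factor in steady-state estimation. We allow an arbitrary rate of convergence and compute the exact worst-case mean squared error of the discounted average for every discount factor and sample size. A horizon of order $\sqrt n$, chosen without knowing the rate, is minimax optimal among all adaptive simulation algorithms, up to an absolute constant. For slowly mixing chains, it beats every estimator based on one long run by a power of $n$. We also find the minimax error for the Poisson equation. In the geometric case it has order $\log^2 n/n$, compared with the bound $n^{-1/2}$ of Che and Dong.

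## 1 Introduction

Let $P$ be a Markov kernel with stationary distribution $\pi$, and let $f$ be a cost function. With a budget of $n$ simulated steps, we wish to estimate:

1. The steady-state mean $\pi f$.
2. The solution $h(x)=\sum_{t\ge0}(P^tf(x)-\pi f)$ of the Poisson equation at a given state $x$.

Discounting replaces $P$ by the kernel $\gamma P(x,\cdot)+(1-\gamma)\nu$, which restarts from the initial distribution $\nu$ with probability $1-\gamma$. Che and Dong analyze it under the Wasserstein ergodicity condition

$$W(\delta_xP^t,\delta_yP^t)\le C\kappa^t d(x,y),\qquad \kappa<1. \tag{1}$$

Their main theorem bounds the steady-state bias by $O((1-\gamma)/(1-\gamma\kappa))$ and the asymptotic variance by $O((1-\gamma\kappa)^{-2})$. Optimizing these bounds leads them to a horizon $(1-\gamma)^{-1}$ of order $n$. This leaves open the true finite-sample error, whether another algorithm can do better, and what happens when mixing is too slow for (1) to hold.

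We answer these questions in the worst-case sense. In place of (1), we assume that $P^tf$ is $c_t$-Lipschitz for an arbitrary nonincreasing sequence $(c_t)$. Let $v$ bound the one-step variance, and let $w$ bound the spread of $\nu$ and its distance from $\pi$. Our main result, Theorem 3, shows that for $n\ge w^2/v$ the minimax mean squared error (MSE) equals

$$\frac vn\Big(\int_0^{H}c_{\lfloor t\rfloor}\,dt\Big)^2,\qquad H=w\sqrt{n/v},$$

up to absolute constants. The plain discounted average with horizon $H$ attains it.

The gain from restarting can be large. If $c_t=(1+t)^{-\beta}$ with $0<\beta<1$, discounting has MSE of order $n^{-\beta}$. With one long run, no estimator improves on $n^{1-2\beta}$ when $\beta>1/2$, and none is uniformly consistent when $\beta<1/2$.

### 1.1 Related literature

The discounted estimator, the bias argument and the quantities in our bounds come from Che and Dong. The method of bounding variances through the Lipschitz constants of $P^tf$ is that of Joulin and Ollivier [2010]. Paulin [2014] extends it to multi-step contraction, which still forces geometric decay. Lemma 1 and the asymptotic part of Theorem 1 build directly on these works. Our main contributions are Theorems 2–5.

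Metelli et al. [2023] show, under spectral assumptions, that the discounted average is nearly minimax for the *discounted* mean at a given $\gamma$. They also show that restarts are needed for that target if the chain does not mix. Our target is the undiscounted mean, so $\gamma$ must be chosen and its bias counts as error. Like theirs, our lower bounds use Le Cam's two-point method with a rare transition. Hu and Wager [2021] study partially observed off-policy evaluation, and Proposition 1 adapts their estimator and exponent to our setting.

Whitt [1991] shows that independent replications can be more efficient than one long run, and relates the comparison to how fast correlations and initial bias decay. Theorems 3 and 4 give a minimax version of this comparison that covers all estimators. Brešar et al. [2025] show that infinite asymptotic variance occurs for natural subgeometric chains. Coupled simulation gives unbiased estimators for both tasks [Glynn and Rhee, 2014; Douc et al., 2022], but it requires a suitable coupling, which we do not assume.

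### 1.2 Notations

The state space $\mathcal X$ is Polish, $d$ is a lower semicontinuous metric, and $W$ is the associated Wasserstein-1 distance. We assume that $\pi$, $\nu P^t$ and $\delta_xP^t$ have finite first moments. Set

$$\mathrm V_\mu=\sup_{\|g\|_{\rm Lip}\le1}\operatorname{var}_\mu g,\qquad \mathrm V_P(x)=\mathrm V_{\delta_xP},\qquad D(x)=W(\delta_xP,\nu)^2 .$$

The last two functions may be replaced by measurable upper bounds. Throughout, $r=1-\gamma$ and $(X_t)$ is a chain with kernel $P$ started from $\nu$. The variable $\tau$ is independent of this chain and satisfies $\mathbb P(\tau>t)=\gamma^t$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity.

## 2 Preliminaries

### 2.1 Cycles of the discounted Markov chain

Let $(X_k^\gamma)$ be the discounted chain started from $\nu$, and put $\bar f_{n,\gamma}=n^{-1}\sum_{k<n}f(X^\gamma_k)$. The restarts divide the first $n$ observations into cycles of lengths $L_1,L_2,\dots$, the last of which is truncated. The law of these lengths depends only on $n$ and $\gamma$. Given the lengths, the cycles are independent runs of $P$ from $\nu$.

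For $\gamma<1$, the stationary distribution and the variance in the regenerative central limit theorem are

$$\pi_\gamma=r\sum_{t\ge0}\gamma^t\nu P^t,\qquad \sigma_\gamma^2(f)=r\,\mathbb E\Big(\sum_{t<\tau}(f(X_t)-\pi_\gamma f)\Big)^2 .$$

### 2.2 Ergodicity at an arbitrary rate

A *profile* is a positive nonincreasing sequence $c=(c_t)_{t\ge0}$. It need not be summable.

**Assumption 1.** *For all $t\ge0$, $\|P^tf\|_{\rm Lip}\le c_t$.*

Condition (1) implies Assumption 1 with $c_t=C\|f\|_{\rm Lip}\kappa^t$. Define

$$S(u)=\int_0^u c_{\lfloor t\rfloor}\,dt,\qquad G_\gamma=\sum_{t\ge0}\gamma^tc_t=\mathbb E S(\tau).$$

The function $S$ is increasing and concave, and $S(j)=c_0+\dots+c_{j-1}$ at integers.

**Lemma 1.** *Put $u_0=\mathrm V_\nu$ and $u_s=\nu P^{s-1}\mathrm V_P$ for $s\ge1$. Under Assumption 1, $|\nu P^tf-\pi f|\le c_tW(\nu,\pi)$. For finitely many weights $a_t\ge0$,*

$$\operatorname{var}\Big(\sum_ta_tf(X_t)\Big)\le\sum_{s\ge0}u_s\Big(\sum_{t\ge s}a_tc_{t-s}\Big)^2 .$$

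For $v,w>0$, let $\mathcal C=\mathcal C(c,v,w)$ be the class of models $(\mathcal X,d,P,\pi,\nu,f)$ that satisfy Assumption 1 and

$$W(\nu,\pi)\le w,\qquad \mathrm V_\nu\le w^2,\qquad \sup_t\nu P^t\mathrm V_P\le v. \tag{2}$$

When $c_t=\kappa^t$, let $\mathcal C_\kappa$ be the subclass that also satisfies (1) with $C=1$. Lower bounds for $\mathcal C_\kappa$ apply within the framework of Che and Dong.

**Example 2.1.** *Consider the waiting times $X_{t+1}=(X_t+\xi_{t+1})^+$ in a queue with unit interarrival times. The $\xi_t\ge-1$ are iid with $\mathbb E\xi=-b<0$ and $\mathbb P(\xi>x)\asymp x^{-\alpha}$ as $x\to\infty$, where $2<\alpha<4$. Take $f(x)=x$, $\nu=\delta_0$ and any $\beta\in(0,\alpha/2-1)$. Under the metric $d(x,y)=|(1+x)^{1+\beta}-(1+y)^{1+\beta}|$, the model belongs to $\mathcal C$ with $c_t=(b(1+t))^{-\beta}$ and finite $v,w$. The MSE of its undiscounted average is at least of order $n^{3-\alpha}$.*

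## 3 Steady-state estimation

We first bound the error for a given chain, then find its worst case, and finally compare discounting with other algorithms.

### 3.1 Bias and variance quantification

**Theorem 1.** *Suppose Assumption 1 holds, $\gamma\in(0,1)$, and $M_\gamma:=\gamma\pi_\gamma\mathrm V_P+r\mathrm V_\nu<\infty$. Then*

$$|\pi_\gamma f-\pi f|\le rG_\gamma W(\nu,\pi),$$

$$\sigma^2_\gamma(f)\le G_\gamma^2\Big(M_\gamma+\gamma\min\big\{r\,\pi_\gamma D,\ M_\gamma+4rW(\nu,\pi)^2\big\}\Big).$$

*For every $n\ge1/r$,*

$$\mathbb E(\bar f_{n,\gamma}-\pi f)^2\le G_\gamma^2\Big(12r^2W(\nu,\pi)^2+\frac{4M_\gamma}{n}\Big).$$

Under (1) we have $G_\gamma=C\|f\|_{\rm Lip}/(1-\gamma\kappa)$, and the bias bound is that of Che and Dong's Theorem 1. The other two bounds strengthen their theorem. First, the variance carries $C^2$ in place of $C^3$. Second, no condition on $\pi_\gamma D$ is needed. Third, the MSE bound holds at finite $n$ and includes the initial transient.

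Their printed variance bound also has a factor $1/(1+\gamma\kappa)$. This should read $2/(1+\gamma\kappa)$, because the proof of their Proposition 2 drops a factor of two. Indeed, take the Gaussian AR(1) chain with coefficient $\kappa$, noise variance $v$, $f(x)=x$ and $\nu=\delta_0$. As $\gamma\uparrow1$ and $C\downarrow1$, both $\sigma_\gamma^2(f)$ and our bound tend to $v/(1-\kappa)^2$. The limit of the printed bound is smaller by a factor of $1+\kappa$.

We next compute $\mathrm{MSE}_n(\gamma):=\sup_{\mathcal C}\mathbb E(\bar f_{n,\gamma}-\pi f)^2$.

**Theorem 2.** *For every profile, $n\ge2$ and $\gamma\in[0,1]$,*

$$\mathrm{MSE}_n(\gamma)=\frac1{n^2}\,\mathbb E\Big[w^2\Big(\sum_iS(L_i)\Big)^2+w^2\sum_iS(L_i)^2+v\sum_i\sum_{j=1}^{L_i-1}S(j)^2\Big]. \tag{3}$$

*With $\ell=\min\{n,1/r\}$,*

$$S(\ell)^2\Big(\frac{w^2}{4\ell^2}+\frac{\gamma v}{32n}\Big)\le \mathrm{MSE}_n(\gamma)\le S(\ell)^2\Big(\frac{16w^2}{\ell^2}+\frac{2\gamma v}{n}\Big). \tag{4}$$

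*For $c_t=\kappa^t$, the supremum over $\mathcal C_\kappa$ is also given by (3).*

### 3.2 The optimal efficiency and accuracy tradeoff

In (4), the profile enters only through a factor common to both terms. The horizon that balances them is therefore the same for all profiles. Set

$$H=w\sqrt{n/v},\qquad \gamma_n=(1-1/H)^+,\qquad \varepsilon_n=\sqrt{v/n}\;S(H).$$

An *algorithm with budget $n$* makes at most $n$ calls to a simulator. Each call returns a fresh draw from $\nu$, or from $P(x,\cdot)$ at any chosen state $x$. The algorithm may be adaptive and randomized, and it knows $\mathcal X,d,\nu,f,c,v,w$. This covers burn-in, state-dependent restarts, splitting and nonlinear estimators. Let $\mathrm{MSE}^*_n$ be the infimum over such algorithms of the worst-case MSE over $\mathcal C$.

**Theorem 3.** *For every profile and every $n\ge\max\{2,w^2/v\}$,*

$$\frac{\varepsilon_n^2}{11}\le \mathrm{MSE}_n^*\le \mathrm{MSE}_n(\gamma_n)\le18\,\varepsilon_n^2 .$$

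*For $c_t=\kappa^t$, the same bounds hold over $\mathcal C_\kappa$.*

Several consequences follow. First, in the geometric case the minimax MSE is $\min\{w^2,\ v/(n(1-\kappa)^2)\}$ up to absolute constants. The large-sample scaling found by Che and Dong thus cannot be improved by any algorithm.

Second, by (4), the choice $\gamma=1-n^{-1/2}$ attains the optimal rate in $n$ without knowledge of $c$, $v$ or $w$. No other order of horizon does so for all profiles. For $c_t=(1+t)^{-\beta}$ with $0<\beta<1$, (4) has order $\ell^{-2\beta}+\gamma\ell^{2-2\beta}/n$, which is $O(n^{-\beta})$ only if $\ell\asymp\sqrt n$.

Third, the gain appears for a single fixed chain. In Example 2.1, discounting reduces the MSE from order at least $n^{3-\alpha}$ to $O(n^{1-\alpha/2+\epsilon})$ for every $\epsilon>0$. For $\alpha\le3$, the undiscounted MSE does not even tend to zero.

Lastly, the final condition in (2) can be weakened to $\sup_\gamma\pi_\gamma\mathrm V_P\le v$, the form that Che and Dong use. Theorem 1 and the inequality $G_\gamma\le S(1/r)$ then give the upper bound with $20$ in place of $18$.

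### 3.3 The need for restarts

The next result shows that no processing of one long run can replace restarts.

**Theorem 4.** *Every estimator of $\pi f$ based on a single run $X_0,\dots,X_n$ has worst-case MSE over $\mathcal C$ at least*

$$\frac1{22}\min\Big\{c_0^2w^2,\ \frac{v}{\sum_{t=1}^nS(t)^{-2}}\Big\}.$$

For $c_t=(1+t)^{-\beta}$ and fixed $v,w$, Theorems 3 and 4 give the following orders.

| Range of $\beta$ | Discounting (minimax) | Lower bound for one run |
|---|---|---|
| $0<\beta<1/2$ | $n^{-\beta}$ | $1$ |
| $\beta=1/2$ | $n^{-1/2}$ | $1/\log n$ |
| $1/2<\beta<1$ | $n^{-\beta}$ | $n^{1-2\beta}$ |
| $\beta=1$ | $\log^2n/n$ | $\log^2n/n$ |
| $\beta>1$ | $1/n$ | $1/n$ |

### 3.4 Estimation at a fixed discount factor

If $\gamma$ is imposed, the bias of $\bar f_{n,\gamma}$ generally persists as $n$ grows. It can be removed from the same data by discarding the start of each cycle.

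**Proposition 1.** *Fix $\gamma,\kappa\in(0,1)$ and $v,w>0$, and let $c_t=\kappa^t$. Consider estimators of $\pi f$ based on $X_0^\gamma,\dots,X_{n-1}^\gamma$ and the restart times. Their minimax MSE, over either $\mathcal C$ or $\mathcal C_\kappa$, has order $n^{-\theta}$, where $\theta=\log(\kappa^2)/\log(\gamma\kappa^2)$.*

## 4 Poisson equation estimation

In this section the profile is summable, and we restrict both classes to models with $\nu=\delta_x$. Define

$$\Lambda_n=\sum_{t\ge0}\min\{wc_t,\varepsilon_n\},\qquad T=\#\{t\ge0:wc_t>\varepsilon_n\}.$$

To form $\hat h$, average $\lfloor n/T\rfloor$ independent copies of $\sum_{t<T}f(X_t)$ and subtract $T\bar f_{n,\gamma_n}$. If $T=0$, put $\hat h=0$. This estimator has budget $2n$ and does not use the value of $\pi f$.

**Theorem 5.** *Let $n\ge\max\{2,w^2/v\}$. Then*

$$\sup_{\mathcal C}\mathbb E(\hat h-h(x))^2\le32\Lambda_n^2,$$

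*and every algorithm with budget $2n$ has worst-case MSE at least $\Lambda_n^2/200$. For $c_t=\kappa^t$ and all large $n$, the lower bound also holds over $\mathcal C_\kappa$, even if $\pi f$ is known.*

For $c_t=\kappa^t$, we have $\Lambda_n=(T+O(1))\varepsilon_n$, and hence

$$\Lambda_n^2=(1+o(1))\,\frac{v\log^2n}{4n(1-\kappa)^2\log^2\kappa}. \tag{5}$$

This improves on the rate $n^{-1/2}$ that Che and Dong derive from their Theorem 2. Truncating the series is a standard device. The lower bound shows that its logarithmic cost is unavoidable, so the canonical rate $1/n$ cannot hold uniformly. For $c_t=(1+t)^{-\beta}$ with $\beta>1$, the minimax rate is $n^{-(1-1/\beta)}$.

## 5 Conclusion

For steady-state estimation, discounting with a horizon of order $\sqrt n$ is minimax optimal at every mixing rate. Under geometric mixing it gains at most a constant factor for large $n$, while under sufficiently slow polynomial mixing it gains a power of $n$. The same steady-state error $\varepsilon_n$ determines the minimax error for the Poisson equation. These optimality statements concern the worst case over a class and budgets $n\ge w^2/v$. An individual chain may favor another horizon.

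## References

S. Asmussen. *Applied Probability and Queues*. Springer, second edition, 2003.

M. Brešar, A. Mijatović, and G. Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255, 2025.

E. Che and J. Dong. Discounting in Markov chain estimation. Manuscript.

R. Douc, P. E. Jacob, A. Lee, and D. Vats. Solving the Poisson equation using coupled Markov chains. arXiv:2206.05691, 2022.

P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. arXiv:1409.4302, 2014.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343, 2021.

A. Joulin and Y. Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. *The Annals of Probability*, 38(6):2418–2442, 2010.

A. M. Metelli, M. Mutti, and M. Restelli. A tale of sampling and estimation in discounted reinforcement learning. In *AISTATS*, PMLR 206:4575–4601, 2023.

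D. Paulin. Mixing and concentration by Ricci curvature. arXiv:1404.2802, 2014.

W. Whitt. The efficiency of one long run versus independent replications in steady-state simulation. *Management Science*, 37(6):645–666, 1991.

## A Proofs of the technical results

### A.1 Proof of Lemma 1

*Proof.* The first claim follows from $\pi f=\pi P^tf$ and Assumption 1.

For the second, let $\psi_s=\sum_{t\ge s}a_tP^{t-s}f$. Its Lipschitz constant is at most $\sum_{t\ge s}a_tc_{t-s}$. The centered sum equals

$$\psi_0(X_0)-\nu\psi_0+\sum_{s\ge1}\big(\psi_s(X_s)-P\psi_s(X_{s-1})\big).$$

These are martingale differences, and the one with index $s$ has variance at most $u_s\|\psi_s\|_{\rm Lip}^2$. ∎

### A.2 Verification of Example 2.1

*Proof.* Let $T_z=\min\{j\ge1:z+\xi_1+\dots+\xi_j\le0\}$. As a function of its initial state $z$, $X_t$ is piecewise linear with derivative $\mathbf 1\{T_z>t\}$ almost everywhere. Since $\xi\ge-1$, Wald's identity gives $\mathbb ET_z\le(1+z)/b$. By Markov's inequality and $\min\{1,u\}\le u^\beta$, for $x<y$,

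$$0\le P^tf(y)-P^tf(x)=\int_x^y\mathbb P(T_z>t)\,dz\le\int_x^y\Big(\frac{1+z}{b(1+t)}\Big)^\beta dz\le c_t\,d(x,y).$$

By the mean value theorem,

$$\mathrm V_P(x)\le\mathbb E\,d\big((x+\xi)^+,x\big)^2\le4(1+x)^{2\beta}\,\mathbb E(1+|\xi|)^{2+2\beta}<\infty.$$

The Kiefer–Wolfowitz theorem states that, under negative drift, $\mathbb E(\xi^+)^{q+1}<\infty$ implies that $\pi$ has a finite $q$-th moment [Asmussen, 2003, Theorem X.2.1]. It applies with $q=1+2\beta$. Since $\delta_0P^t$ is stochastically dominated by $\pi$, (2) holds with finite $v,w$.

Finally, with probability of order $n^{1-\alpha}$, some $\xi_k$ with $k\le n/2$ exceeds $2n$. On this event $X_t\ge n$ for all $n/2\le t<n$, so the undiscounted average is at least $\lfloor n/2\rfloor$. Its MSE is therefore at least of order $n^{3-\alpha}$. ∎

### A.3 Proof of Theorem 1

*Proof.* Write $W=W(\nu,\pi)$ and $G=G_\gamma$, and note that $\sum_s\gamma^su_s=M_\gamma/r$. The bias bound follows by averaging the first bound of Lemma 1 with weights $r\gamma^t$.

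*Asymptotic variance.* Let $g=\sum_t\gamma^t(P^tf-\nu P^tf)$. The bound $|P^tf(x)-\nu P^tf|\le c_0W(\delta_x,\nu)$ justifies termwise integration. Thus $\nu g=0$, $g-\gamma Pg=f-\pi_\gamma f$, and $\|P^jg\|_{\rm Lip}\le G$ for all $j\ge0$. It follows that

$$\sum_{t<\tau}(f(X_t)-\pi_\gamma f)=g(X_0)+\sum_{t\ge0}\mathbf 1_{\tau>t}\big(\mathbf 1_{\tau>t+1}\,g(X_{t+1})-\gamma Pg(X_t)\big).$$

The terms on the right are martingale differences. Their variances are summable by the bounds below, so

$$\sigma_\gamma^2(f)=r\operatorname{var}_\nu g+\gamma\int\operatorname{var}_{\delta_xP}(g)\,\pi_\gamma(dx)+\gamma r\,\pi_\gamma[(Pg)^2].$$

The first two terms total at most $G^2M_\gamma$. For the third, one bound is $(Pg)^2=(Pg-\nu g)^2\le G^2D$.

For the other bound, apply Lemma 1 to $Pg$ with the constant profile $G$. This gives $\operatorname{var}_{\nu P^t}(Pg)\le G^2\sum_{s\le t}u_s$. Also,

$$|\nu P^{t+1}g|\le|\nu P^{t+1}g-\pi g|+|\pi g-\nu g|\le2GW.$$

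Averaging with weights $r\gamma^t$ yields $\pi_\gamma[(Pg)^2]\le G^2(M_\gamma/r+4W^2)$.

*Finite-sample error.* We derive (6)–(8) for all $\gamma\in[0,1]$, with $\ell=\min\{n,1/r\}$. Let $A_k$ be the time since the latest restart, with $A_0=0$. Let $R_k$ be the number of observations left in the current cycle, including observation $k$. Then $R_k$ has the law of $\tau\wedge(n-k)$ and is independent of $A_0,\dots,A_k$. Put

$$Z=\sum_iS(L_i)=\sum_{k<n}c_{A_k}=\sum_{k<n}\mathbf 1\{A_k=0\}S(R_k).$$

Conditioning on the restart times and applying Lemma 1 to each cycle gives

$$n^2\,\mathbb E(\bar f_{n,\gamma}-\pi f)^2\le W^2\,\mathbb EZ^2+\sum_{k<n}\mathbb E\big[u_{A_k}S(R_k)^2\big]. \tag{6}$$

Let $\bar G=\mathbb ES(\tau\wedge n)=\sum_{t<n}\gamma^tc_t$. Jensen's inequality gives $\bar G\le S(\ell)$. Since $c$ is nonincreasing,

$$\mathbb ES(R_k)^2\le2\sum_{t<n}\gamma^tc_t\sum_{j<n}\gamma^jc_{t+j}\le2\bar G^2. \tag{7}$$

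The expected number of cycles is $K=1+(n-1)r\le2n/\ell$, so $\mathbb EZ\le K\bar G$. Given the start and length of one cycle, the later cycles form a fresh process with a smaller budget. They therefore contribute at most $K\bar G$ to $Z$ in expectation. Expanding the square,

$$\mathbb EZ^2\le2K\bar G^2+2K^2\bar G^2\le12(n/\ell)^2\bar G^2.$$

Combining this with (6) and (7),

$$\mathbb E(\bar f_{n,\gamma}-\pi f)^2\le\bar G^2\Big(\frac{12W^2}{\ell^2}+\frac2{n^2}\sum_{k<n}\mathbb Eu_{A_k}\Big). \tag{8}$$

If $n\ge1/r$, then $\ell=1/r$ and $\sum_{k<n}\mathbb P(A_k=s)\le K\gamma^s\le2nr\gamma^s$. Hence $\sum_k\mathbb Eu_{A_k}\le2nM_\gamma$, and the claim follows from $\bar G\le G$. ∎

### A.4 Proof of Theorem 2

We use a family of *shift chains*. Index the coordinates of $x\in\mathbb R^N$ by $0,\dots,N-1$, and put $x_t=0$ for $t\ge N$. Define

$$\|x\|=\max_t|x_t|/c_t,\qquad (Ux)_t=x_{t+1},\qquad f(x)=x_0 .$$

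For a vector $z$ with $\|z\|\le1$ and iid scalars $\xi_t$, let $X_{t+1}=UX_t+\xi_{t+1}z$.

Then $P^tf(x)$ equals $x_t$ plus a constant, so Assumption 1 holds. Writing a variance as half the mean squared difference of two independent copies gives $\mathrm V_P\le\operatorname{var}\xi$. The stationary law is that of $\sum_{j<N}\xi_jU^jz$. If $c_t=\kappa^t$, then $\|Ux\|\le\kappa\|x\|$, so (1) holds with $C=1$.

*Proof.* The inequality "$\le$" in (3) follows from (6) and (2).

For the reverse inequality, take $N=n$, $z=(c_0,\dots,c_{n-1})$ and $0<w'<w$. Let the $\zeta_t$ be iid, equal to $\pm p^{-1/2}$ with probability $p/2$ each and zero otherwise. Set $\xi_t=\sqrt v\,\zeta_t$ and $X_0=(w'+w\zeta_0)z$. Then $\mathrm V_\nu\le w^2$, $\mathrm V_P\le v$, and for small $p$,

$$W(\nu,\pi)\le w'+(w+n\sqrt v)\sqrt p\le w.$$

Moreover $\pi f=0$, and for $t<n$,

$$f(X_t)=(w'+w\zeta_0)c_t+\sqrt v\sum_{s=1}^t\zeta_sc_{t-s}.$$

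A cycle of length $L$ thus has a sum with mean $w'S(L)$ and variance $w^2S(L)^2+v\sum_{j<L}S(j)^2$. Letting $w'\uparrow w$ proves (3), including the claim for $\mathcal C_\kappa$.

The upper bound in (4) follows from (8) and $\sum_k\mathbb Eu_{A_k}\le Kw^2+\gamma nv$.

For the lower bound, we have $\mathbb E\min\{\tau/\ell,1\}\ge1/2$. This is clear for $\gamma=1$. Otherwise it follows from $\min\{\tau/\ell,1\}\ge r\tau-(r\tau)^2/4$, together with $\mathbb E\,r\tau=1$ and $\mathbb E(r\tau)^2=1+\gamma$. Concavity of $S$ then gives, for $1\le j\le n$,

$$\mathbb ES(\tau\wedge j)\ge\frac jn\,\mathbb ES(\tau\wedge n)\ge\frac j{2n}S(\ell). \tag{9}$$

If $\ell=n$, then $Z\ge S(n)$ because $A_k\le k$. If $\ell=1/r$, then $\mathbb EZ\ge nrG_\gamma$ because $A_k$ is stochastically at most $\tau-1$. By (9), in both cases $\mathbb EZ\ge nS(\ell)/(2\ell)$, which gives the first term.

By (9) and Jensen's inequality, the last term inside the brackets in (3) has expectation

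$$\gamma v\sum_{j=1}^{n-1}\mathbb ES(\tau\wedge j)^2\ge\gamma vS(\ell)^2\sum_{j=1}^{n-1}\frac{j^2}{4n^2}\ge\frac{\gamma vn}{32}S(\ell)^2 .$$

This gives the second term. ∎

### A.5 Proof of Theorem 3

We use the standard two-point bound.

**Lemma 2.** *Suppose two models have targets that differ by $\Delta$, and an algorithm's outputs under them can be coupled to agree with probability at least $q$. Then one of its two MSEs is at least $q\Delta^2/4$.*

*Proof.* When the outputs agree, their squared errors sum to at least $\Delta^2/2$. ∎

*Proof of Theorem 3.* The assumption on $n$ gives $H\le n$. If $H\ge1$, the upper bound is (4) with $\ell=H$ and $w^2/H^2=v/n$. If $H<1$, then $\gamma_n=0$ and $\varepsilon_n=wc_0$, so (4) gives $16\varepsilon_n^2$.

For the lower bound, put $\eta=\sqrt{v/n}$. Take shift chains with $N=\lfloor H\rfloor+1$, $\nu=\delta_0$ and $z_t=c_t\min\{1,H-t\}$ for $t<N$. Then

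$$\sum_tz_t=S(H),\qquad \sum_{j<N}\|U^jz\|\le\sum_{j<N}\min\{1,H-j\}=H.$$

Under $P_0$, let $\xi=0$, so that $\pi_0=\delta_0$. Under $P_1$, let $\xi=(n+1)\eta B$, where $B$ is Bernoulli with mean $1/(n+1)$. This variable has mean $\eta$ and variance $v$. Therefore

$$W(\nu,\pi_1)\le\eta H=w,\qquad \pi_1f-\pi_0f=\eta S(H)=\varepsilon_n .$$

Both models lie in $\mathcal C$, and in $\mathcal C_\kappa$ when $c_t=\kappa^t$. They share $\mathcal X,d,\nu,f$.

Run an algorithm on both with the same internal randomness, and attach an independent copy of $B$ to each call. If all $n$ copies vanish, the two runs make the same calls and receive the same answers. This has probability $(n/(n+1))^n\ge1/e$. Lemma 2 gives the bound $\varepsilon_n^2/(4e)\ge\varepsilon_n^2/11$. ∎

### A.6 Proof of Theorem 4

Adding a clock to the shift chain lets us prescribe its transient means.

**Lemma 3.** *For $0\le s<N$, let $a_s>0$ and $p_s\in(0,1)$ satisfy $a_s^2(1-p_s)\le vp_s$. Let $y_\infty\ge0$, and suppose that for $1\le t\le N$,*

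$$0\le y_t\le\sum_{s<t}a_sc_{t-1-s},\qquad \frac{y_\infty}{c_0}+\max\Big\{\frac w2,\frac{|y_t-y_\infty|}{c_t}\Big\}\le w. \tag{10}$$

*Then $\mathcal C$ contains two models that share $\mathcal X,d,f$ and a point mass $\nu$, and have the following properties.*

1. *$\nu P_0^tf=\pi_0f=0$ for all $t\ge0$.*
2. *$\nu P_1^tf=y_t$ for $1\le t\le N$, and $\nu P_1^tf=\pi_1f=y_\infty$ for $t>N$.*
3. *The state includes a clock, which equals $t\wedge N$ after $t$ steps from $\nu$. At clock value $s<N$, the two transitions can be coupled to agree with probability at least $1-p_s$. At clock value $N$, they coincide if $y_\infty=0$.*

*Proof.* Put $\lambda_t=y_t/\sum_{s<t}a_sc_{t-1-s}\in[0,1]$ for $1\le t\le N$, and $\lambda_t=0$ for $t>N$. Define vectors in $\mathbb R^N$ by

$$z^{(s)}_j=\frac{a_s}{p_s}\lambda_{s+1+j}\,c_j\quad(s<N),\qquad z^{(N)}=(y_\infty,0,\dots,0),$$

and set $p_N=1$. On $\{0,\dots,N\}\times\mathbb R^N$, let $P_1$ move $(s,x)$ to $((s+1)\wedge N,\ Ux+Bz^{(s)})$, where $B$ is Bernoulli with mean $p_s$. Let $P_0$ make the same move with $B=0$. Take $f(s,x)=x_0$ and $\nu=\delta_{(0,0)}$. The stationary laws are the point masses at $(N,0)$ for $P_0$ and at $(N,z^{(N)})$ for $P_1$.

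Write $m_t(s)=P_1^tf(s,0)$. For $1\le t\le N$,

$$m_t(0)=\sum_{s<t}p_sz^{(s)}_{t-1-s}=y_t.$$

For $t>N$, only the most recent input contributes, so $m_t(0)=y_\infty$. The three properties follow.

It remains to choose a metric. Let

$$d((s,x),(s',x'))=\|x-x'\|+\max\Big\{\frac w2\mathbf 1_{s\ne s'},\ \sup_t\frac{|m_t(s)-m_t(s')|}{c_t}\Big\}.$$

The supremum is finite, since $m_t(s)=y_\infty$ for all $s$ once $t\ge2N$. Assumption 1 holds because $P_0^tf(s,x)=x_t$ and $P_1^tf(s,x)=x_t+m_t(s)$. Also, $\mathrm V_{P_0}=0$ and $\mathrm V_{P_1}(s,x)\le p_s(1-p_s)\|z^{(s)}\|^2\le v$. Finally, $m_0=0$ and $m_t(N)=y_\infty$ for $t\ge1$, so (10) gives $W(\nu,\pi_i)\le w$ for $i=0,1$. ∎

*Proof of Theorem 4.* Let $\Delta^2$ be one quarter of the minimum in the theorem. Apply Lemma 3 with

$$N=n,\qquad a_s=\Delta/S(s+1),\qquad p_s=a_s^2/v,\qquad y_t=y_\infty=\Delta.$$

Condition (10) holds because $\Delta\le c_0w/2$ and

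$$\sum_{s<t}a_sc_{t-1-s}\ge\frac{\Delta}{S(t)}\sum_{s<t}c_{t-1-s}=\Delta.$$

A single run makes one transition from each clock value $s<n$. The two runs therefore agree with probability at least $1-\sum_{s<n}p_s\ge3/4$. Lemma 2 gives the bound $3\Delta^2/16$, and $3/64\ge1/22$. ∎

### A.7 Proof of Proposition 1

To stay within $\mathcal C_\kappa$, we need a clock that contracts.

**Lemma 4.** *Let $N\ge1$, $a>0$ and $p\in(0,1)$ satisfy $a^2(1-p)\le vp$. Let $\chi(s)$ be either $\mathbf 1_{s<N}$ or $\mathbf 1_{s=N}$, and write $s^+=(s+1)\wedge N$. On $\{0,\dots,N\}\times\mathbb R$, let $P_1$ move $(s,y)$ to $(s^+,\ \kappa y+(a/p)B\chi(s))$, where $B$ is Bernoulli with mean $p$. Let $P_0$ make the same move with $B=0$.*

*There is a metric for which both kernels satisfy (1) with $C=1$ and $\mathrm V_P\le v$, the function $f(s,y)=y$ is 1-Lipschitz, and*

$$d((0,0),(N,y))=|y|+a\,\frac{\kappa^{-N}-1}{1-\kappa}.$$

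*Proof.* Put $\phi(s)=a\sum_{j=1}^{N-s}\kappa^{-j}$ and $d((s,y),(t,y'))=|y-y'|+|\phi(s)-\phi(t)|$. We have $\kappa\phi(s)=a\mathbf 1_{s<N}+\phi(s^+)$, and both terms on the right are nonincreasing in $s$. Hence

$$\kappa|\phi(s)-\phi(t)|=a|\chi(s)-\chi(t)|+|\phi(s^+)-\phi(t^+)|.$$

Using the same $B$ from both states therefore contracts the expected distance by $\kappa$ at each step. The other claims follow from the definition of $d$. ∎

*Proof of Proposition 1.* Let $N$ be the least integer with $n(\gamma\kappa^2)^N\le1$. Then $\kappa^{2N}\asymp n^{-\theta}$ and $n\gamma^N\asymp n^\theta$.

For the upper bound, average $f(X_k^\gamma)$ over the $J$ observations with $A_k\ge N$. If $J=0$, output $f(X_0^\gamma)$, whose MSE is at most $2w^2$.

Apply Lemma 1 to a cycle with $j$ retained observations. The coefficients $b_s=\sum_{t\ge s}a_t\kappa^{t-s}$ satisfy

$$b_0\le j\kappa^N,\qquad b_s\le\frac1{1-\kappa},\qquad \sum_sb_s\le\frac j{1-\kappa}.$$

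Given the restart times, and for $J\ge1$, the MSE is thus at most $2w^2\kappa^{2N}+v/(J(1-\kappa)^2)$.

The indicators of $\{A_k\ge N\}$, $N\le k<n$, have mean $\gamma^N$ and covariance at most $\gamma^{N+i}$ at lag $i$. So $\mathbb EJ\asymp n^\theta$ and $\operatorname{var}J\le2\mathbb EJ/r$. Chebyshev's inequality gives $\mathbb P(J<\mathbb EJ/2)=O(n^{-\theta})$, and the MSE is $O(n^{-\theta})$.

For the lower bound, take $n$ large and use Lemma 4 with $\nu=\delta_{(0,0)}$ and

$$\chi=\mathbf 1_{s=N},\qquad p=\frac1{2n\gamma^N},\qquad a=\min\{\sqrt{vp},\ (1-\kappa)w\kappa^N\}.$$

Then $\pi_0f=0$, $\pi_1f=a/(1-\kappa)\asymp n^{-\theta/2}$, and $W(\nu,\pi_i)\le a\kappa^{-N}/(1-\kappa)\le w$. The discounted chain visits clock value $N$ at most $n\gamma^N$ times in expectation. With common restart times, the two paths therefore agree with probability at least $1/2$. Lemma 2 completes the proof. ∎

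### A.8 Proof of Theorem 5

*Proof. Upper bound.* Since $\varepsilon_n=wS(H)/H\ge wc_{\lfloor H\rfloor}$, we have $T\le H\le n$. By Lemma 1, each copy of $\sum_{t<T}f(X_t)$ has variance at most $vTS(T)^2$. If $T\ge1$, there are at least $n/(2T)$ copies, so their average has variance at most $2T^2\varepsilon_n^2$. Theorem 3 and the triangle inequality give

$$\|\hat h-h(x)\|_{L^2}\le(\sqrt2+\sqrt{18})\,T\varepsilon_n+w\sum_{t\ge T}c_t\le\sqrt{32}\,\Lambda_n .$$

*Lower bound.* We first consider budget $n$, with $\eta=\sqrt{v/n}$, and use two pairs of models.

In the pair from Section A.5, $h(0)=0$ under $P_0$. Under $P_1$, every term $P_1^tf(0)-\pi_1f$ is nonpositive, and the first equals $-\varepsilon_n$. The minimax MSE is thus at least $\varepsilon_n^2/11$.

Next apply Lemma 3 with $a_s=\eta$, $p_s=1/(n+1)$, $y_\infty=0$ and $y_t=\min\{\eta S(t),wc_t\}$. The targets differ by $\sum_{t=1}^Ny_t$. As in Section A.5, the outputs agree with probability at least $1/e$, whichever states are queried. Letting $N\to\infty$ gives the lower bound $\Gamma^2/11$, where $\Gamma=\sum_{t\ge1}\min\{\eta S(t),wc_t\}$.

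We now compare $\Gamma$ with $\Lambda_n$. The integers $t\ge1$ with $\eta S(t)\le wc_t$ form an initial segment $\{1,\dots,J\}$, possibly empty. Since $S(t)\ge tc_t$, we have $\eta J\le w$. Put $Q=\sum_{t>J}c_t$. By concavity of $S$,

$$\Gamma=\eta\sum_{t=1}^JS(t)+wQ\ge\tfrac12\eta J\,S(J+1)+wQ.$$

Also $\varepsilon_n\le\eta(S(J+1)+Q)$. Hence

$$\Lambda_n\le\varepsilon_n+J\varepsilon_n+wQ\le\varepsilon_n+\eta J\,S(J+1)+2wQ\le\varepsilon_n+2\Gamma.$$

So $\max\{\varepsilon_n,\Gamma\}\ge\Lambda_n/3$, and the minimax MSE with budget $n$ is at least $\Lambda_n^2/99$. Since $\varepsilon_{2n}\ge\varepsilon_n/\sqrt2$, we have $\Lambda_{2n}^2\ge\Lambda_n^2/2$. This gives the claim for budget $2n$.

*The class $\mathcal C_\kappa$.* Use Lemma 4 with $\nu=\delta_{(0,0)}$ and

$$\chi=\mathbf 1_{s<N},\qquad a=\eta,\qquad p=\frac1{n+1},\qquad N=\Big\lfloor\frac{\log(1+(1-\kappa)H)}{\log(1/\kappa)}\Big\rfloor .$$

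Both kernels have stationary law $\delta_{(N,0)}$, so $\pi f=0$ in both models. The choice of $N$ gives $W(\nu,\pi)\le w$. Under $P_1$, each of the $N$ inputs adds $\eta/(1-\kappa)$ to $h$. By (5), the targets differ by

$$\frac{N\eta}{1-\kappa}=(1+o(1))\Lambda_n.$$

Lemma 2 gives the lower bound $(1+o(1))\Lambda_n^2/11$ for budget $n$. Replacing $n$ by $2n$ completes the proof. ∎
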